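\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\C}{\mathcal C}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Gap}{\operatorname{Gap}}

\begin{document}
\title{\textbf{On Minimax Optimality of Additive and Multiplicative Transformation Based Markov Chain Monte Carlo}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Transformation based Markov chain Monte Carlo (TMCMC) moves many coordinates at once along a curve indexed by a single random number. \citet{DB16} studied geometric ergodicity of additive moves, multiplicative moves and their mixtures. They left open the rate of convergence and its dependence on the move-type probabilities and the mixing proportion. We show that a mixture of this kind is asymptotically the best of all Metropolis--Hastings algorithms whose proposal is fixed in advance. Consider the targets whose negative log-density, in the original or in logarithmic coordinates, is a sum of convex functions of prescribed linear forms and has Hessian between $I/\kappa$ and $I$. The least worst-case relaxation time, over all proposal kernels and all reversible acceptance rules, is $N\{\log\kappa+O(\log\log\kappa)\}$, where $N$ is the number of circuits of the two families of forms. It is attained by TMCMC with a uniformly chosen circuit as move-type and a log-uniform step scale, and every asymptotically optimal proposal has this form in an averaged sense. Tuned random walk Metropolis needs a time of order at least $\kappa$ in dimension three or more. The proof rests on two inequalities with constant one: a factorization of entropy along circuits, and a scale invariant Poincar\'e inequality for log-concave densities on the line.
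\\[2mm]
{\bf Keywords}: {\it Circuit; Condition Number; Entropy; Geometric Ergodicity; Minimax; Mixture; Transformation-based Markov Chain Monte Carlo.}
\end{abstract}

\section{Introduction}

A Markov chain Monte Carlo program is usually written for a model, and then run on whichever posterior the data produce. The model fixes which combinations of the parameters enter the likelihood and the prior. The data and the hyperparameters decide how tightly each combination is constrained. When some constraints are far tighter than others, the random walk Metropolis--Hastings algorithm (RWMH) must use the smallest scale to explore the largest, and convergence becomes very slow.

\citet{DB14} proposed TMCMC as an alternative. One draws a move-type and a scalar $\epsilon$, and applies the corresponding deterministic transformation to the current state. \citet{DB16} gave conditions for geometric ergodicity of additive and multiplicative TMCMC, and found in simulations that an equal mixture of the two performed best. They asked for quantitative rates, for the effect of non-uniform move-type probabilities, and for the effect of the mixing proportion. Behind these lies a larger question. The framework allows arbitrary transformations. Which should be used, and is anything lost by driving them with only one scalar?

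In this paper we answer these questions in the minimax sense for ill-conditioned log-concave models. We compute the best worst-case rate that any proposal kernel can achieve, including its leading constant. A mixture of additive and multiplicative TMCMC achieves it. To first order, nothing is gained from multivariate innovations, from other transformations, or from letting the proposal depend on the current state. The right move-types are determined by the linear algebra of the model.

The algorithm and the main theorem are described in the rest of this section. In Section \ref{sec:circuit} we prove an inequality that reduces the analysis to one dimension, and in Section \ref{sec:rate} we obtain the rate of TMCMC. In Section \ref{sec:lower} we prove that no other proposal does better, and identify the optimal proposals. Examples are given in Section \ref{sec:examples} and concluding remarks in Section \ref{sec:conclusion}. Three one-dimensional lemmas are proved in the Appendix.

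\subsection{Additive TMCMC along circuits}

Let $A$ be a real $m\times d$ matrix of rank $d$, with rows $a_1',\ldots,a_m'$. Let $\F(A)$ be the class of probability densities on $\R^d$ of the form
\begin{equation}\label{eq:class}
\pi(x)=e^{-U(x)},\qquad U(x)=\sum_{k=1}^m\phi_k(a_k'x),
\end{equation}
where each $\phi_k:\R\to(-\infty,\infty]$ is convex. Posteriors of logistic and Poisson regressions with independent log-concave priors are of this form, as are Markov random fields with convex pairwise-difference potentials. Let $\F_\kappa(A)$ be the subclass on which
\[
\kappa^{-1}I\preceq\nabla^2U\preceq I,
\]
meaning that $U-\|x\|^2/(2\kappa)$ and $\|x\|^2/2-U$ are finite and convex. The upper bound only fixes the unit in which steps are measured. Throughout, $\kappa\geq e^3$.

A \emph{circuit} of $A$ is a one-dimensional subspace of the form $\{x:a_k'x=0\mbox{ for all }k\in K\}$, with $K\subseteq\{1,\ldots,m\}$. Moving along it leaves $d-1$ independent linear forms unchanged. We represent each circuit by one unit vector and denote the finite set of these vectors by $\C(A)$.

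The additive move of type $c\in\C(A)$ proposes $x\to x+\epsilon c$ and accepts with probability $\min\{1,\pi(x+\epsilon c)/\pi(x)\}$. To generate $\epsilon$, we draw $\lambda$ with density proportional to $1/\lambda$ on $[\lambda_0,\lambda_0+\Lambda]$, draw $|\epsilon|$ from the exponential distribution with rate $\lambda$, and attach a fair sign. The density of $\epsilon$ is $g/Z$, where
\begin{equation}\label{eq:g}
g(\epsilon)=\int_{\lambda_0}^{\lambda_0+\Lambda}e^{-\lambda|\epsilon|}\,d\lambda,
\qquad Z=2\log\left(1+\frac{\Lambda}{\lambda_0}\right).
\end{equation}
For the class $\F_\kappa(A)$ we take
\begin{equation}\label{eq:par}
\eta=\frac1{\log\kappa},\qquad \lambda_0=\frac{\eta}{120\sqrt\kappa},\qquad
\Lambda=\frac12\left(\frac{40}{\eta}\right)^4.
\end{equation}

\subsection{Multiplicative TMCMC along circuits}

The multiplicative move of type $c$ draws $\epsilon$ in the same way, proposes
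\[
x\to x^*=(x_1e^{\epsilon c_1},\ldots,x_de^{\epsilon c_d}),
\]
and accepts with probability $\min\{1,e^{\epsilon\sum_ic_i}\pi(x^*)/\pi(x)\}$. On each open orthant this is the additive move in the coordinates $\log|x_i|$. If $c$ is proportional to a vector in $\{-1,0,1\}^d$, it is a multiplicative move of \citet{DB16} with a positive multiplier.

\subsection{Mixture TMCMC}

Fix two matrices $A_1$ and $A_2$ with $d$ columns and rank $d$. Put $\F^{(1)}_\kappa=\F_\kappa(A_1)$. Let $\F^{(2)}_\kappa$ consist of the laws of $(e^{Y_1},\ldots,e^{Y_d})$, where $Y$ has a density in $\F_\kappa(A_2)$. Our class of targets is
\[
\F_\kappa=\F^{(1)}_\kappa\cup\F^{(2)}_\kappa .
\]
Thus the sampler is not told whether the structure is additive or multiplicative. Write $N_j=|\C(A_j)|$ and $N=N_1+N_2$. Either class may be left out, in which case the corresponding $N_j$ is zero. All our results include these two cases.

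There are $N$ move-types: an additive one for each $c\in\C(A_1)$ and a multiplicative one for each $c\in\C(A_2)$. For a probability vector $\theta$ on them, $P_\theta$ denotes the kernel that selects a move-type according to $\theta$ and performs that move. We write $\theta_{\min}$ for the smallest entry of $\theta$.

\subsection{Geometric rate of convergence and the minimax problem}

For a $\pi$-reversible kernel $P$, define
\[
\mathcal E_P(f)=\frac12\iint\{f(y)-f(x)\}^2\pi(dx)P(x,dy),\qquad
\Gap(P)=\inf_f\frac{\mathcal E_P(f)}{\Var_\pi(f)},
\]
where $f$ ranges over the non-constant functions in $L^2(\pi)$. The relaxation time is $1/\Gap(P)$. If $P$ is a positive operator, as $P_\theta$ will be, then $1-\Gap(P)$ is its exact geometric rate in $L^2(\pi)$. In particular, for any initial law $\nu\ll\pi$,
\[
\sup_B|\nu P^n(B)-\pi(B)|\leq\frac12\left\|\frac{d\nu}{d\pi}-1\right\|_{L^2(\pi)}\{1-\Gap(P)\}^n.
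\]

By a \emph{proposal} we mean any Markov kernel $Q$ on $\R^d$. Let $\Gap(Q,\pi)$ be the supremum of $\Gap(P)$ over all $\pi$-reversible kernels $P$ such that
\begin{equation}\label{eq:dom}
P(x,B)\leq Q(x,B)\quad\mbox{whenever }x\notin B.
\end{equation}
This allows every reversible acceptance rule. The kernel $Q$ may be singular, may depend on the state in any measurable way, and may be designed with knowledge of $A_1$, $A_2$ and $\kappa$. So RWMH, independence samplers, TMCMC with any transformations, and any of these after a fixed change of variables as in \citet{JG12}, are all included. The one restriction is that the same $Q$ serves every target in the class. We set
\[
\gamma_\kappa(Q)=\inf_{\pi\in\F_\kappa}\Gap(Q,\pi),\qquad
\tau_\kappa=\inf_Q\frac1{\gamma_\kappa(Q)}.
\]

\begin{theorem}\label{thm:main}
There is a constant $C$, depending only on $A_1$ and $A_2$, such that for all $\kappa\geq e^3$,
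\[
N(\log\kappa-3\log\log\kappa-C)\leq\tau_\kappa\leq N(\log\kappa+10\log\log\kappa+64).
\]
The upper bound holds for mixture TMCMC with equal probabilities on the $N$ move-types.
\end{theorem}

The upper bound involves the dimension and the matrices only through $N$. We also show that the worst-case gap of $P_\theta$ is $\{\theta_{\min}+o(1)\}/\log\kappa$ (Theorem \ref{thm:theta}), so that the optimal proportion of additive moves is $N_1/(N_1+N_2)$. Finally, the jumps of any asymptotically optimal proposal must, on average over locations, be uniform over the circuits in direction and log-uniform in length (Theorem \ref{thm:unique}).

\subsubsection{Discussion on earlier work}

For a given proposal, the best acceptance rule is known from \citet{Peskun} and \citet{Tierney}. Optimal scaling theory chooses the best member of a one-parameter family of proposals; see \citet{RGG} for RWMH and \citet{DB17} for additive TMCMC. \citet{GLR} study randomized step sizes. Here the optimization is over all proposal kernels.

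For strongly log-concave smooth targets, \citet{ALPW} proved that tuned RWMH has relaxation time $O(\kappa d)$. Extensions to non-smooth and to steep potentials are due to \citet{LT} and \citet{Power}. \citet{ALZ} proved that the Gibbs sampler contracts relative entropy at rate at least $1/(\kappa d)$. These guarantees make no use of the structure (\ref{eq:class}), and on our classes they are polynomial in $\kappa$.

The use of collective moves against ill-conditioning goes back to multigrid Monte Carlo \citep{GS,LS}. Chains with finitely many directions were analysed on a fixed polytope by \citet{DLM}, and on lattice points by \citet{SW}, who use sign-compatible decompositions related to those below. Entropy inequalities like Theorem \ref{thm:circuit} are known for particular symmetric measures, such as the uniform laws on spheres and on permutations \citep{BCLM,CS}. The sources of the ideas in our proofs are indicated where they are used.

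\section{Factorization of entropy and variance along circuits}\label{sec:circuit}

Fix $A$, and in this section number its circuits as $c^{1},\ldots,c^{n}$. Let $\Pi_i$ be the orthogonal projection onto the hyperplane perpendicular to $c^{i}$. Conditioning on $\Pi_iX$ amounts to fixing the line through $X$ in direction $c^{i}$. We write $D$ for relative entropy and $H$ for differential entropy.

\begin{theorem}\label{thm:circuit}
Let $\pi\in\F(A)$. For every law $\nu$ with $D(\nu\|\pi)<\infty$,
\begin{equation}\label{eq:ent}
\sum_{i=1}^nD(\Pi_i\nu\,\|\,\Pi_i\pi)\leq(n-1)D(\nu\|\pi).
\end{equation}
Consequently, for $X\sim\pi$ and $f\in L^2(\pi)$,
\begin{equation}\label{eq:var}
\Var_\pi(f)\leq\sum_{i=1}^nE\left[\Var\{f(X)\mid\Pi_iX\}\right].
\end{equation}
\end{theorem}

For $A=I$ these are the inequalities of Han and of Efron and Stein. The theorem says that they survive arbitrarily strong dependence, with the same constant, once the coordinate directions are replaced by the circuits.

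For $t\in\R^n$ and $z\in\R^d$, put
\[
Lt=\sum_it_ic^{i},\qquad \|z\|_A=\sum_k|a_k'z|,\qquad |t|_*=\sum_i|t_i|\,\|c^{i}\|_A.
\]
Call $t$ \emph{conformal} if, for each $k$, the numbers $t_ia_k'c^{i}$, $i=1,\ldots,n$, are all non-negative or all non-positive. The triangle inequality gives
\begin{equation}\label{eq:triangle}
|t|_*\geq\|Lt\|_A,\quad\mbox{with equality if and only if $t$ is conformal.}
\end{equation}
Every $z$ equals $Lt(z)$ for some conformal $t(z)$ \citep{Rock}. Indeed, $z$ lies in a cone $\{x:\pm a_k'x\geq0\mbox{ for all }k\}$ for some choice of signs. This cone is pointed because $A$ has rank $d$, so it is generated by its extreme rays, and these lie along circuits. By splitting the finitely many cones into simplicial cones we may take $t(z)$ piecewise linear, hence Borel and locally bounded.

The main step is the following coupling, which does not involve the target. It is found by maximizing entropy among transport plans of nearly minimal cost. A similar selection is used on graphs by \citet{Leonard} and \citet{Samson}.

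\begin{lemma}\label{lem:coupling}
Let $\nu$ and $\mu$ be compactly supported laws on $\R^d$ with finite entropies. There is a bounded random vector $(X,T)\in\R^d\times\R^n$ such that $X\sim\nu$, $X+LT\sim\mu$, $T$ is almost surely conformal, and
\begin{equation}\label{eq:coupling}
\sum_{i=1}^nH(X+T_ic^{i})\geq(n-1)H(\nu)+H(\mu).
\end{equation}
\end{lemma}

\begin{proof}
Let $(X^0,Y^0)$ be a coupling of $\nu$ and $\mu$ that minimizes $E\|Y^0-X^0\|_A$, and let $w$ be the minimum. For $0<\delta<1$ put $T^\delta=t(Y^0-X^0)+\delta\xi$, where $\xi$ is independent and uniform on $[-1,1]^n$. Choose $R$ such that $\|T^\delta\|_\infty\leq R$ for all $\delta$. Let $\mu_\delta$ be the law of $X^0+LT^\delta=Y^0+\delta L\xi$. Adding independent noise does not decrease entropy, so $H(\mu_\delta)\geq H(\mu)$.

Let $\Gamma_\delta$ be the set of laws of pairs $(X,T)$ satisfying
\[
X\sim\nu,\qquad X+LT\sim\mu_\delta,\qquad\|T\|_\infty\leq R,\qquad
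E|T|_*\leq w+\delta\sum_i\|c^{i}\|_A.
\]
It contains the law of $(X^0,T^\delta)$, whose entropy is at least $H(\nu)+H(\delta\xi)>-\infty$. All its members are supported in one compact set, so their entropies are bounded above. Choose a member $(X,T)$ whose entropy is within $\delta$ of the supremum, and put
\[
Y=X+LT,\qquad W_i=X+T_ic^{i}.
\]
The vectors $(Y,T)$ and $(W_i,T)$ are images of $(X,T)$ under linear maps of determinant one. They are bounded and have finite entropy, and hence so do all their subvectors. Every entropy below is therefore finite.

Fix $i$, and let $T_{-i}$ be $T$ with its $i$-th entry removed. Form a new law by keeping the distributions of $(W_i,T_i)$ and of $(W_i,T_{-i})$, and making $T_i$ and $T_{-i}$ conditionally independent given $W_i$. Now $X=W_i-T_ic^{i}$ is a function of the first pair, $Y=W_i+\sum_{j\neq i}T_jc^{j}$ is a function of the second, and $|T|_*$ is a sum over the entries of $T$. So the new law also belongs to $\Gamma_\delta$. Its entropy is larger by the conditional mutual information of $T_i$ and $T_{-i}$ given $W_i$, which is therefore at most $\delta$. Hence
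\[
H(T_i\mid W_i)\leq H(T_i\mid W_i,T_{-i})+\delta=H(T_i\mid Y,T_{-i})+\delta
\leq H(T_i\mid Y,T_1,\ldots,T_{i-1})+\delta.
\]
By the chain rule, $\sum_iH(T_i\mid W_i)\leq H(T\mid Y)+n\delta$. By subadditivity, $\sum_iH(T_i\mid X)\geq H(T\mid X)$. Since $H(W_i,T_i)=H(X,T_i)$ and $H(Y,T)=H(X,T)$, we obtain
\begin{align*}
\sum_i\{H(W_i)-H(X)\}&=\sum_i\{H(T_i\mid X)-H(T_i\mid W_i)\}\\
&\geq H(T\mid X)-H(T\mid Y)-n\delta\\
&=H(Y)-H(X)-n\delta\;\geq\;H(\mu)-H(\nu)-n\delta.
\end{align*}

Let $\delta\to0$ along a sequence on which the laws of $(X,T)$ converge weakly. Entropy is weakly upper semicontinuous on laws supported in a fixed compact set, so the limit satisfies (\ref{eq:coupling}). In the limit $X\sim\nu$ and $X+LT\sim\mu$, and so $E|T|_*\leq w\leq E\|LT\|_A$. By (\ref{eq:triangle}), $T$ is almost surely conformal.
\end{proof}

We now compare the full displacement from $\nu$ to $\mu$ with its one-directional pieces, treating potential and entropy separately. This is the strategy of \citet{ALZ}, with Lemma \ref{lem:coupling} in place of their triangular transport map.

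\begin{proof}[Proof of Theorem \ref{thm:circuit}]
Let compact sets $K_r$ increase to the interior of $\{U<\infty\}$. This interior has full $\pi$-measure, and $U$ is bounded on each $K_r$. Suppose first that $\nu$ is supported in one of these sets, and let $\mu$ be $\pi$ conditioned on $K_r$. Both laws have finite entropy. Take $(X,T)$ from Lemma \ref{lem:coupling}, and define $Y$ and $W_i$ as before.

If $\phi$ is convex and the numbers $s_1,\ldots,s_n$ have a common sign and sum $s\neq0$, then
\[
\phi(u+s_i)-\phi(u)\leq\frac{s_i}s\{\phi(u+s)-\phi(u)\}.
\]
If $s=0$, all the $s_i$ vanish. Applying this to $\phi_k$ with $u=a_k'X$ and $s_i=T_ia_k'c^{i}$, and summing over $i$ and $k$, gives
\begin{equation}\label{eq:pot}
\sum_iU(W_i)\leq(n-1)U(X)+U(Y).
\end{equation}
A log-concave density is bounded, so $U$ is bounded below, and all terms in (\ref{eq:pot}) are bounded. Let $\nu_i$ be the law of $W_i$, so that $D(\nu_i\|\pi)=EU(W_i)-H(W_i)$. Subtracting (\ref{eq:coupling}) from the expectation of (\ref{eq:pot}) yields
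\[
\sum_iD(\nu_i\|\pi)\leq(n-1)D(\nu\|\pi)-\log\pi(K_r).
\]
Since $\Pi_iW_i=\Pi_iX$, the data processing inequality gives $D(\Pi_i\nu\|\Pi_i\pi)\leq D(\nu_i\|\pi)$. Letting $r\to\infty$ proves (\ref{eq:ent}) for such $\nu$. For general $\nu$, condition on $K_r$ and let $r\to\infty$. The right side of (\ref{eq:ent}) converges, and the left side is lower semicontinuous.

Finally, take $d\nu=(1+sf)\,d\pi$ with $f$ bounded and centred. The terms of order $s^2$ in (\ref{eq:ent}) give $\sum_i\Var\{E(f(X)\mid\Pi_iX)\}\leq(n-1)\Var_\pi(f)$. This is (\ref{eq:var}), and it extends to $L^2(\pi)$ by continuity.
\end{proof}

\section{Geometric rate of additive, multiplicative and mixture TMCMC}\label{sec:rate}

\subsection{A scale invariant inequality on the line}

The conditional densities in (\ref{eq:var}) are log-concave, but their shapes and scales vary from line to line. The next theorem treats all of them at once.

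\begin{theorem}\label{thm:line}
Let $p$ be a log-concave probability density on $\R$ with supremum $M$, and let $g$ be given by (\ref{eq:g}) with any $\lambda_0,\Lambda>0$. For every $f\in L^2(p)$,
\begin{multline}\label{eq:line}
\frac12\iint\min\{p(x),p(y)\}\,g(x-y)\{f(x)-f(y)\}^2\,dx\,dy\\
\geq\left\{1-\frac{20\lambda_0}{M}-20\left(\frac M\Lambda\right)^{1/4}\right\}\Var_p(f).
\end{multline}
\end{theorem}

Letting $\lambda_0\to0$ and $\Lambda\to\infty$, we find that every log-concave density satisfies
\begin{equation}\label{eq:sharp}
\Var_p(f)\leq\frac12\iint\min\{p(x),p(y)\}\frac{\{f(x)-f(y)\}^2}{|x-y|}\,dx\,dy.
\end{equation}
For the standard exponential density and $f(x)=x$, both sides equal one. This case of equality will provide the least favourable targets in Section \ref{sec:lower}.

For a bounded interval $I$, let $f_I$ be the Lebesgue average of $f$ over $I$, and put $v(I)=\int_I(f-f_I)^2dx$. The \emph{cells} of a point process on the line are the intervals into which its points cut the line. We need three lemmas, which are proved in the Appendix.

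\begin{lemma}\label{lem:interval}
For a bounded interval $I$ and $f\in L^2(I)$,
\[
\frac12\int_0^\Lambda\iint_{I\times I}e^{-\lambda|x-y|}\{f(x)-f(y)\}^2\,dx\,dy\,d\lambda
\geq\left\{2-5(\Lambda|I|)^{-1/4}\right\}v(I).
\]
\end{lemma}

\begin{lemma}\label{lem:slice}
Let $p$ be a log-concave density and $S_t=\{x:p(x)>t\}$. Then $\int_0^Mv(S_t)\,dt\geq\frac12\Var_p(f)$.
\end{lemma}

\begin{lemma}\label{lem:cells}
Let $p$ be a log-concave density, $\int fp=0$ and $\int f^2p=1$. If $J$ ranges over the cells of a Poisson process of rate $\lambda_0$, omitting those with $\int_Jp=0$, then
\[
E\sum_J\frac{(\int_Jfp)^2}{\int_Jp}\leq\frac{20\lambda_0}M.
\]
\end{lemma}

The case $\Lambda=\infty$ of Lemma \ref{lem:interval} follows from the Legendre diagonalization of \citet{Tuck}. Lemma \ref{lem:slice} is the spectral gap bound for simple slice sampling of \citet{NRS}.

\begin{proof}[Proof of Theorem \ref{thm:line}]
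We may assume that $\lambda_0\leq M$, $\int fp=0$ and $\int f^2p=1$. Take a Poisson process of rate $\lambda_0$, and let $J(x)$ be the cell containing $x$. Two points share a cell with probability $e^{-\lambda_0|x-y|}$, so
\[
\min\{p(x),p(y)\}e^{-\lambda_0|x-y|}=\int_0^ME\sum_J\mathbf 1\{x,y\in S_t\cap J\}\,dt.
\]
Apply Lemma \ref{lem:interval} on each interval $S_t\cap J$, and use $v(I)\leq\int_If^2$ in the error term. The left side of (\ref{eq:line}) is then at least
\begin{equation}\label{eq:two}
2E\sum_J\int_0^Mv(S_t\cap J)\,dt
-5\Lambda^{-1/4}\int f(x)^2\int_0^{p(x)}E|S_t\cap J(x)|^{-1/4}\,dt\,dx.
\end{equation}
The restriction of $p$ to a cell is log-concave. By Lemma \ref{lem:slice} for these restrictions, followed by Lemma \ref{lem:cells}, the first term of (\ref{eq:two}) is at least
\[
E\sum_J\left\{\int_Jf^2p-\frac{(\int_Jfp)^2}{\int_Jp}\right\}\geq1-\frac{20\lambda_0}M.
\]

For the second term, let $x\in S_t$. On one side of $x$ the interval $S_t$ extends for a length at least $|S_t|/2$. The distance from $x$ to the nearest Poisson point on that side is exponential with rate $\lambda_0$. Hence
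\[
E|S_t\cap J(x)|^{-1/4}\leq(2/|S_t|)^{1/4}+\Gamma(3/4)\lambda_0^{1/4}.
\]
Put $\ell(u)=|S_{Me^{-u}}|$ for $u>0$. By log-concavity, $\ell$ is concave and non-decreasing, so $\ell(r)\leq(1+r/u)\ell(u)$ for all $r>0$. As $\int_0^\infty\ell(r)Me^{-r}dr=1$, this gives $1/\ell(u)\leq M(1+1/u)$. If $t$ is uniform on $(0,p(x))$, then $u=\log(M/t)$ is stochastically at least a standard exponential variable. Therefore
\[
\frac1{p(x)}\int_0^{p(x)}E|S_t\cap J(x)|^{-1/4}dt
\leq(2M)^{1/4}\{1+\Gamma(3/4)\}+\Gamma(3/4)M^{1/4}\leq4M^{1/4},
\]
where we used $\Gamma(3/4)<1.23$. The term subtracted in (\ref{eq:two}) is thus at most $20(M/\Lambda)^{1/4}$.
\end{proof}

\subsection{The rate in arbitrary dimension}

\begin{theorem}\label{thm:rate}
For every $\pi\in\F_\kappa$ and every $\theta$, the kernel $P_\theta$ is a positive operator on $L^2(\pi)$, and
\[
\Gap(P_\theta)\geq\frac{\theta_{\min}}{\log\kappa+10\log\log\kappa+64}.
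\]
\end{theorem}

\begin{proof}
Let $\pi\in\F^{(1)}_\kappa$, and let $P_c$ be the additive move of type $c\in\C(A_1)$. On each line parallel to $c$, it acts as the Metropolis kernel with increment density $g/Z$ for the conditional density $p$ on that line. The second derivative of $-\log p$ lies between $1/\kappa$ and $1$. Comparing with Gaussian integrals centred at the mode, we see that the supremum $M$ of $p$ lies in $[1/(3\sqrt\kappa),1/2]$. By (\ref{eq:par}), both error terms in (\ref{eq:line}) are at most $\eta/2$. Integrating (\ref{eq:line}) over the lines, summing over $c$ and using (\ref{eq:var}), we get
\[
\mathcal E_{P_\theta}(f)\geq\theta_{\min}\sum_{c\in\C(A_1)}\mathcal E_{P_c}(f)
\geq\theta_{\min}\frac{1-\eta}Z\Var_\pi(f).
\]
For $\pi\in\F^{(2)}_\kappa$, the same argument applies to the multiplicative moves in logarithmic coordinates. Now
\[
Z=2\log\left\{1+\tfrac32(40\log\kappa)^5\sqrt\kappa\right\}\leq\log\kappa+10\log\log\kappa+38.
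\]
Since $\log\kappa\geq3$, we have $Z/(1-\eta)=Z+Z/(\log\kappa-1)\leq Z+26$, which gives the stated bound.

For positivity, consider the Metropolis kernel $P$ with increment density $g/Z$ for an arbitrary density $p$ on the line. Put $f_t=f\mathbf 1\{p>t\}$. Dropping the non-negative contribution of rejections,
\[
\langle f,Pf\rangle_p\geq\frac1Z\int_0^\infty\iint f_t(x)g(x-y)f_t(y)\,dx\,dy\,dt\geq0,
\]
because $g$ is a mixture of Laplace kernels and so has a non-negative Fourier transform. Every additive move decomposes into such kernels. So does every multiplicative move, in the coordinates $\log|x_i|$ on each orthant. A mixture of positive operators is positive.
\end{proof}

Taking $\theta$ uniform proves the upper bound in Theorem \ref{thm:main}.

\section{Optimality among all proposals}\label{sec:lower}

Fix an arbitrary proposal $Q$ and write $\gamma=\gamma_\kappa(Q)$. In this section $C$ denotes a constant depending only on $A_1$ and $A_2$, which may change from line to line.

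\subsection{The jump laws of a proposal}

We remove the dependence of $Q$ on the state by averaging over locations, as in the Hunt--Stein theorem \citep[Chapter 8]{LR}. To treat both classes together we need locations that are almost invariant under both translations and dilations.

Let $X^{r}$ have independent coordinates whose logarithms are uniform on $[r,2r]$. If $\omega_r$ is the density of either $X^{r}$ or $\log X^{r}$, then
\begin{equation}\label{eq:folner}
\int|\omega_r(x-u)-\omega_r(x)|\,dx\to0\quad\mbox{as }r\to\infty,\quad\mbox{for every }u\in\R^d.
\end{equation}
Indeed, both are products of unimodal densities whose suprema tend to zero.

Given $X^{r}$, draw $Y^{r}$ from $Q(X^{r},\cdot)$. Let $q^{(1)}_r$ be the law of $Y^{r}-X^{r}$. Let $q^{(2)}_r$ be the law of $\log Y^{r}-\log X^{r}$, where this difference is defined as $0$ if $Y^{r}\notin(0,\infty)^d$. Along some sequence $r\to\infty$ these converge vaguely to sub-probability measures $q^{(1)}$ and $q^{(2)}$. We call any such pair the \emph{jump laws} of $Q$.

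For fixed $0<\delta<R$ and large $r$, the two increments cannot both have norm in $(\delta,R)$, because every coordinate of $X^{r}$ is at least $e^r$. Passing to the limit, and then letting $\delta\to0$ and $R\to\infty$, gives
\begin{equation}\label{eq:budget}
q^{(1)}(\R^d\setminus\{0\})+q^{(2)}(\R^d\setminus\{0\})\leq1.
\end{equation}

For a density $\pi$, define its overlap function by $o_\pi(z)=\int\min\{\pi(x),\pi(x+z)\}\,dx$.

\begin{lemma}\label{lem:average}
For $j=1,2$, every $\pi\in\F_\kappa(A_j)$ and every $a\in\R^d$,
\[
2\gamma\Var_\pi(a'x)\leq\int(a'z)^2o_\pi(z)\,q^{(j)}(dz).
\]
\end{lemma}

\begin{proof}
Take $j=1$. Let $\chi(x,y)$ equal $2$, $1$ or $0$ according as $\pi(x)$ is less than, equal to or greater than $\pi(y)$. Then $\chi(x,y)+\chi(y,x)=2$. If $P$ is $\pi$-reversible, inserting the factor $\chi(x,y)$ into the integral defining $\mathcal E_P$ leaves it unchanged. Using the test function $a'x$ and then (\ref{eq:dom}), we obtain
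\begin{equation}\label{eq:G}
2\gamma\Var_\pi(a'x)\leq\iint G_\pi(x,y-x)\,Q(x,dy)\,dx,\qquad
G_\pi(u,z)=(a'z)^2\pi(u)\chi(u,u+z).
\end{equation}
The class $\F_\kappa(A_1)$ is closed under translations and under the reflection $\pi^-(x)=\pi(-x)$. These operations do not change the variance. Let $G=(G_\pi+G_{\pi^-})/2$. A change of variables gives
\[
\int G(u,z)\,du=\frac{(a'z)^2}2\int\{\pi(u)\chi(u,u+z)+\pi(u+z)\chi(u+z,u)\}\,du=(a'z)^2o_\pi(z).
\]
Let $x_0$ be the mode of $\pi$. If $\chi(u,u+z)>0$, the Hessian bounds give $\|u+z-x_0\|\leq\sqrt\kappa\,\|u-x_0\|$, and so $\|z\|\leq(1+\sqrt\kappa)\|u-x_0\|$. The same applies to $\pi^-$. Hence $G(u,z)\leq\bar G(u)$ for some integrable function $\bar G$.

Apply (\ref{eq:G}) to the translates of $\pi$ and $\pi^-$, and average over translations distributed as $X^{r}$. This yields
\begin{align*}
2\gamma\Var_\pi(a'x)&\leq\iiint\omega_r(x-u)G(u,y-x)\,du\,Q(x,dy)\,dx\\
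&\leq\int(a'z)^2o_\pi(z)\,q^{(1)}_r(dz)+\int\bar G(u)\int|\omega_r(x-u)-\omega_r(x)|\,dx\,du.
\end{align*}
The last term tends to zero by (\ref{eq:folner}) and dominated convergence. The function $(a'z)^2o_\pi(z)$ is continuous, and it vanishes at infinity because $\pi$ has Gaussian tails. Vague convergence completes the proof for $j=1$.

For a target in $\F^{(2)}_\kappa$, a reversible chain in stationarity almost surely does not leave $(0,\infty)^d$. We may therefore replace proposals outside that orthant by the current state. The same proof, in logarithmic coordinates, then gives the case $j=2$.
\end{proof}

\subsection{Least favourable targets}

The hard targets are long and thin, point along a circuit, and are nearly exponential in the long direction. With $\eta=1/\log\kappa$, let $p_\eta$ be the density proportional to $e^{-\psi}$, where
\[
\psi(y)=\begin{cases}y+\eta y^2/2,&y\geq0,\\ y+y^2/(2\eta^2),&y<0.\end{cases}
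\]
The function $\psi$ is continuously differentiable, and $\eta\leq\psi''\leq\eta^{-2}$ off the origin. Let $\sigma_\eta^2$ be the variance of $p_\eta$ and $o_\eta$ its overlap function. We claim that
\begin{equation}\label{eq:profile}
\sigma_\eta^2\geq1-C\eta,\qquad\int_0^\infty y\,o_\eta(y)\,dy\leq1+C\eta,\qquad o_\eta(y)\leq Ce^{-|y|/2}.
\end{equation}
To see this, put $h=e^{-\psi}$ and $h_0(y)=e^{-y}\mathbf 1\{y>0\}$. On $y>0$ we have $0\leq h_0-h\leq\eta y^2h_0/2$, and on $y<0$ we may substitute $y=\eta u$. It follows that $\int(1+y^2)|h-h_0|\leq C\eta$. This gives the first claim, and shows that $\int h=1+O(\eta)$.

The integral in the second claim equals $\frac12\iint\min\{p_\eta(x),p_\eta(y)\}|x-y|\,dx\,dy$. With $h$ in place of $p_\eta$, the region $x,y>0$ contributes at most the value for $h_0$, which is one. The remaining region contributes at most $\int_{x<0}\int_\R\sqrt{h(x)h(y)}\,|x-y|\,dy\,dx\leq C\eta$. The third claim holds because $h(x)\leq e^{2-|x|}$ and one of $|x|$, $|x+y|$ is at least $|y|/2$.

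Now fix $j$ and $c\in\C(A_j)$. Choose $d-1$ independent rows $b_1',\ldots,b_{d-1}'$ of $A_j$ orthogonal to $c$, and a multiple $a'$ of another row with $a'c=1$. These form an invertible matrix $B$. For $s>0$, let $\pi_{c,s}\in\F(A_j)$ have the potential
\begin{equation}\label{eq:needle}
U(x)=\psi\left(\frac{a'x}s\right)+\frac1{2\|B\|^2}\sum_{i=1}^{d-1}(b_i'x)^2+\mbox{constant}.
\end{equation}
Let $K$ be the largest of the numbers $\|B\|$ and $\|B^{-1}\|$ over all $j$ and $c$, and put
\[
s_0=K/\eta,\qquad s_1=\sqrt{\eta\kappa}/K.
\]
We take $\kappa$ large enough that $s_0<s_1$. For $s_0\leq s\leq s_1$, the Hessian of (\ref{eq:needle}) is $B'\Delta B$, where $\Delta$ is diagonal with entries in $[K^2/\kappa,\|B\|^{-2}]$. Hence $\pi_{c,s}\in\F_\kappa(A_j)$.

Under $\pi_{c,s}$, the variable $a'x/s$ has density $p_\eta$, and the $b_i'x$ are independent $N(0,\|B\|^2)$ variables. Passing to a marginal can only increase the overlap. For the Gaussian marginal we also use $\min\{u,u'\}\leq\sqrt{uu'}$. Writing $\angle(z,c)\in[0,\pi/2]$ for the angle between the lines spanned by $z$ and $c$, we obtain
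\begin{equation}\label{eq:overlap}
o_{\pi_{c,s}}(z)\leq\min\left\{o_\eta(a'z/s),\ \exp\left(-\|z\|^2\sin^2\angle(z,c)/C\right)\right\}.
\end{equation}

Let $s_0\leq s_-<s_+\leq s_1$. Apply Lemma \ref{lem:average} to $\pi_{c,s}$ and the vector $a/s$, and integrate against $ds/s$. This gives
\begin{equation}\label{eq:key}
2\gamma\sigma_\eta^2\log\frac{s_+}{s_-}\leq\int\Psi_c\,dq^{(j)},\qquad
\Psi_c(z)=\int_{s_-}^{s_+}\left(\frac{a'z}s\right)^2o_{\pi_{c,s}}(z)\,\frac{ds}s.
\end{equation}
Clearly $\Psi_c(0)=0$. The first bound in (\ref{eq:overlap}), the substitution $y=|a'z|/s$ and (\ref{eq:profile}) give
\begin{equation}\label{eq:psi1}
\Psi_c(z)\leq1+C\eta,\qquad\Psi_c(z)\leq C\int_{|a'z|/s_+}^\infty ye^{-y/2}\,dy.
\end{equation}
The second bound in (\ref{eq:overlap}) gives
\begin{equation}\label{eq:psi2}
\Psi_c(z)\leq\frac C{s_-^2}\min\left\{\|z\|^2,\ \frac1{\sin^2\angle(z,c)}\right\}.
\end{equation}
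In words, a given jump helps only for one circuit, and only over a bounded range of $\log s$.

\subsection{The minimax rate}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Only the lower bound remains. Take $s_-=s_0$ and $s_+=s_1$, so that
\[
2\log(s_+/s_-)=\log\kappa-3\log\log\kappa-4\log K.
\]
The circuits of $A_j$ are finitely many distinct lines. So there is $\zeta_0>0$ such that every $z\neq0$ makes an angle less than $\zeta_0$ with at most one of them. Use (\ref{eq:psi1}) for that circuit and (\ref{eq:psi2}) for the others. We get $\sum_{c\in\C(A_j)}\Psi_c(z)\leq1+C\eta$ for all $z$. Summing (\ref{eq:key}) over $c$ and $j$, and using (\ref{eq:budget}) and (\ref{eq:profile}), we find
\[
\gamma N(1-C\eta)(\log\kappa-3\log\log\kappa-4\log K)\leq1+C\eta.
\]
Since $\eta\log\kappa=1$, it follows that $1/\gamma\geq N(\log\kappa-3\log\log\kappa-C)$ for all $\kappa$ above a threshold depending only on $A_1$ and $A_2$. Enlarging $C$ covers the remaining $\kappa$. The constant does not depend on $Q$, so the proof is complete.
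\end{proof}

\subsection{Move-type probabilities and the mixing proportion}

\begin{theorem}\label{thm:theta}
For every probability vector $\theta$ on the $N$ move-types,
\[
\lim_{\kappa\to\infty}\ (\log\kappa)\inf_{\pi\in\F_\kappa}\Gap(P_\theta)=\theta_{\min}.
\]
\end{theorem}

\begin{proof}
The lower bound is Theorem \ref{thm:rate}. For the upper bound, let $Q$ be the proposal of $P_\theta$. As $r\to\infty$, a multiplicative move from $X^{r}$ has an increment tending to infinity in probability. An additive move has a logarithmic increment tending to zero. So, away from the origin, $q^{(j)}$ is carried by the circuits of $A_j$ and gives each of them the probability of its move-type. Apply (\ref{eq:key}) to the least likely move-type, with $s_-=s_0$ and $s_+=s_1$. By (\ref{eq:psi1}) and (\ref{eq:psi2}), the right side is at most $\theta_{\min}(1+C\eta)+C\eta^2$. The left side is $\{1+o(1)\}\gamma\log\kappa$, and $\gamma\geq\inf_\pi\Gap(P_\theta)$.
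\end{proof}

Suppose both classes are present, additive moves are used with total probability $\alpha$, and move-types are uniform within each kind. The worst-case gap is then
\[
\frac1{\log\kappa}\left[\min\left\{\frac\alpha{N_1},\frac{1-\alpha}{N_2}\right\}+o(1)\right].
\]
The leading term is maximized at $\alpha=N_1/(N_1+N_2)$, and vanishes at $\alpha=0$ and $\alpha=1$.

\subsection{Uniqueness of the optimal proposal}

Given jump laws $q^{(1)}$ and $q^{(2)}$, let $\rho^{(j)}_\kappa$ be the image of $q^{(j)}$, restricted to $z\neq0$, under the map
\[
z\mapsto\left(\R z,\ \frac{2\log\|z\|}{\log\kappa}\right).
\]
This measure records the direction of a jump, as a point of projective space, and the order of magnitude of its length.

\begin{theorem}\label{thm:unique}
Let $Q_\kappa$ be proposals with $\gamma_\kappa(Q_\kappa)N\log\kappa\to1$ as $\kappa\to\infty$. Then, for any choice of their jump laws and for $j=1,2$,
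\[
\rho^{(j)}_\kappa\ \longrightarrow\ \frac1N\sum_{c\in\C(A_j)}\delta_{\R c}\otimes\mathrm{Uniform}[0,1]\quad\mbox{weakly}.
\]
\end{theorem}

\begin{proof}
Fix $j$, $c\in\C(A_j)$ and $0<u_1<u_2<1$. Put $s_-=\kappa^{u_1/2}$ and $s_+=\kappa^{u_2/2}$. These lie in $[s_0,s_1]$ for large $\kappa$. Let $\zeta>0$ be small enough that $\angle(z,c)<\zeta$ implies $|a'z|\geq\|z\|/2$, and put
\[
O=\{\R z:\angle(z,c)<\zeta\}\times(u_1-\zeta,u_2+\zeta).
\]
We claim that $\Psi_c\to0$ uniformly on the set of $z$ whose image lies outside $O$. If $\angle(z,c)\geq\zeta$ or $\|z\|\leq\kappa^{(u_1-\zeta)/2}$, this follows from (\ref{eq:psi2}). In the remaining case $|a'z|/s_+\geq\kappa^{\zeta/2}/2$, and it follows from (\ref{eq:psi1}). Since $\Psi_c\leq1+C\eta$ everywhere, (\ref{eq:key}) gives
\[
\liminf_{\kappa\to\infty}\rho^{(j)}_\kappa(O)\geq\frac{u_2-u_1}N.
\]
By taking finite disjoint unions of such sets, we see that the lower limit of the mass of any open set is at least its mass under the claimed limit. The two claimed limits have total mass one, while $\rho^{(1)}_\kappa$ and $\rho^{(2)}_\kappa$ have total mass at most one by (\ref{eq:budget}). The portmanteau theorem gives the result.
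\end{proof}

\section{Illustration with examples}\label{sec:examples}

Below, $e_1,\ldots,e_d$ is the standard basis of $\R^d$.

\subsection{State space and smoothing models}

Let $U(x)=\sum_i\phi_i(x_i)+\sum_i\tilde\phi_i(x_{i+1}-x_i)$, with all terms convex. Given a vector $z$, the forms that vanish at $z$ cut out a subspace. Its dimension is the number of maximal runs on which $z$ is constant and non-zero. So the circuits are spanned by the indicators of intervals, and $N_1=d(d+1)/2$.

The optimal algorithm picks an interval of indices uniformly and shifts all its coordinates by the same amount. Its relaxation time is at most
\[
\tfrac12d(d+1)(\log\kappa+10\log\log\kappa+64),
\]
however unevenly the strength of the coupling varies along the sequence. For fixed $d$ and $\kappa\to\infty$, no proposal improves the leading term.

\subsection{Regression with independent priors}

Consider $k$ observations, each with a likelihood that is log-concave in a linear predictor, and independent log-concave priors on the $d$ coefficients. The rows of $A_1$ are the $k$ covariate vectors and $e_1',\ldots,e_d'$. Each circuit is determined by $d-1$ rows, so $N_1\leq\binom{d+k}{d-1}$, with equality for covariates in general position. This is polynomial in $d$ for fixed $k$, and polynomial in $k$ for fixed $d$. Near-collinearity of the covariates affects the upper bound only through $\log\kappa$.

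\subsection{General pairwise interactions}

Let the rows of $A$ be all $e_i'$ and all $(e_i\pm e_l)'$ with $i<l$. Then $\F(A)$ contains, for instance, every Gaussian law with a diagonally dominant precision matrix. The forms vanishing at $z$ cut out a subspace whose dimension is the number of distinct non-zero values among the $|z_i|$. Hence the circuits are spanned by the non-zero vectors of $\{-1,0,1\}^d$, and there are $(3^d-1)/2$ of them.

These are exactly the multiplicative move-types of \citet{DB16}. Their choice of probability $1/3$ for each of the values $-1$, $0$ and $1$ is therefore the minimax choice for this structure, once the idle vector $0$ is discarded. If $A_1=A_2=A$, their mixing proportion $1/2$ is minimax as well. On the other hand, their additive move-types $\{-1,1\}^d$ miss some circuits when $d\geq2$. By Theorem \ref{thm:unique}, the additive moves must also be allowed zero entries to reach optimality.

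\subsection{Comparison with RWMH}

Let $d\geq3$, and allow RWMH to tune its $N(0,\sigma^2I)$ increment to the target. Take (\ref{eq:needle}) with $j=1$, $\psi(y)=y^2/2$ and $s=\sqrt\kappa/K$. This Gaussian target belongs to $\F^{(1)}_\kappa$ for large $\kappa$, and the second bound in (\ref{eq:overlap}) still holds. Let $z\sim N(0,\sigma^2I)$. The test function $a'x/s$ shows that the gap of RWMH is at most
\[
\frac{\|a\|^2}{2s^2}E\left[\|z\|^2e^{-\|z\|^2\sin^2\angle(z,c)/C}\right]
\leq\frac{K^2\|a\|^2}{2\kappa}\cdot\frac{d\sigma^2}{(1+2\sigma^2/C)^{(d-1)/2}}.
\]
This is $O(1/\kappa)$ uniformly in $\sigma$. So for every structure in dimension at least three, TMCMC reduces the worst-case relaxation time from order at least $\kappa$ to order $\log\kappa$.

\section{Concluding remarks}\label{sec:conclusion}

For log-concave models built from linear forms, the main features of TMCMC are forced by minimax optimality in the ill-conditioned limit. A finite list of move-types suffices, one scalar drives each move, and additive and multiplicative moves should be mixed when either kind of structure may occur. The price of not knowing the target is a factor $N$ for the unknown direction and a factor $\log\kappa$ for the unknown scale.

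The optimality statement has two limitations. First, it concerns reversible chains whose proposal is the same for all targets in the class. Adaptive, gradient based and non-reversible algorithms are not covered by the lower bound. Second, the two bounds match as $\kappa\to\infty$ with the matrices fixed. The upper bound holds in every dimension, but $N$ can be exponential in $d$, and then the $O(\kappa d)$ bound for RWMH is better for moderate $\kappa$. We have not determined the minimax rate between these regimes. It would also be of interest to treat multiplicative moves that change signs, and targets with polynomial tails.

\appendix
\section*{Appendix}

\section{Proof of Lemma \ref{lem:interval}}

By scaling, we may take $I=(0,1)$. We may also assume that $\int_If=0$ and $\int_If^2=1$.

We first show that one uniform cut retains at least half of $v$ on average. Put $F(u)=\int_0^uf$ and $w(u)=u(1-u)$. Cutting at $u$ gives
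\[
v(I)-v((0,u))-v((u,1))=F(u)^2/w(u).
\]
By the Cauchy--Schwarz inequality, $F^2/w\to0$ at both endpoints. Since $w''=-2$, integration by parts gives
\[
0\leq\int_0^1\left(F'-\frac{w'}wF\right)^2=1-2\int_0^1\frac{F^2}w.
\]
This inequality, familiar from \citet{AD}, shows that the expected loss is at most $\frac12v(I)$. By scaling, the same holds on every subinterval.

Now let cuts arrive on $I$ as a Poisson process with unit intensity in space and time. Each cell $J$ is split at rate $|J|$, at a uniform point. Say that $I$ has generation $0$, and that the two pieces of a cell of generation $n$ have generation $n+1$. By induction,
\begin{equation}\label{eq:gen}
E\sum_{J\text{ of generation }n}v(J)\geq2^{-n}.
\end{equation}
At time $\lambda$, two points share a cell with probability $e^{-\lambda|x-y|}$. Also $\frac12\iint_{J\times J}\{f(x)-f(y)\}^2=|J|v(J)$. Since $|J|$ is the rate of splitting, the left side of the lemma equals
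\begin{equation}\label{eq:comp}
E\int_0^\Lambda\ \sum_{J\text{ present at time }\lambda}|J|v(J)\,d\lambda
=E\sum_{J\text{ split by time }\Lambda}v(J).
\end{equation}

Let $R(x)$ be the number of times that the cell containing $x$ is split by time $\Lambda$. On one side of $x$ there is an adjacent subinterval of $I$ of length $1/2$. The number $Y$ of cuts that fall in it by time $\Lambda$ is Poisson with mean $\Lambda/2$. Each such cut that is nearer to $x$ than all the earlier ones splits the cell of $x$. Given $Y$, these record events are independent, with probabilities $1,1/2,\ldots,1/Y$. Using $(1-1/(2i))^2\leq i/(i+1)$ and $E(Y+1)^{-1}\leq2/\Lambda$, we obtain
\[
E\,2^{-R(x)}\leq E\prod_{i=1}^Y\left(1-\frac1{2i}\right)\leq E(Y+1)^{-1/2}\leq\beta,
\qquad\beta=(2/\Lambda)^{1/2}.
\]
Thus $\Pr\{R(x)\leq n\}\leq2^n\beta$.

The cells of generation $n$ that have not been split by time $\Lambda$, including those not yet formed, have total $v$ at most $\int f^2\mathbf 1\{R\leq n\}$. By (\ref{eq:gen}), generation $n$ therefore contributes at least $2^{-n}-\min\{2^{-n},2^n\beta\}$ to (\ref{eq:comp}). Summing two geometric series,
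\[
\sum_{n\geq0}\min\{2^{-n},2^n\beta\}\leq4\sqrt\beta\leq5\Lambda^{-1/4}.
\]
This proves the lemma.\qed

\section{Proof of Lemma \ref{lem:slice}}

We follow the argument of \citet{NRS}, in a form that allows flat parts and jumps of $p$. Write $p=Me^{-V}$, where $V$ is convex with infimum zero. Let $X\sim p$ and $Y=V(X)+\xi$, with $\xi$ independent and standard exponential. Given $Y=u$, the variable $X$ is uniform on $\{V<u\}$, and $Me^{-Y}$ has density $|S_t|$ on $(0,M)$. Hence
\[
\int_0^Mv(S_t)\,dt=E\left[\Var\{f(X)\mid Y\}\right].
\]
We must therefore show that $f\mapsto E\{f(X)\mid Y\}$ has squared norm at most $1/2$ on centred functions.

The adjoint of this map is $h\mapsto E\{h(V(X)+\xi)\mid X\}$. Its norm depends only on the law of $V(X)$, which is determined by $\ell(u)=|\{V<u\}|$. The function $\ell$ is concave and non-decreasing, and we extend it continuously to $u=0$. We may thus replace $V$ by
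\[
\tilde V(x)=\inf\{u>0:\ell(u)>x\},\qquad0<x<\ell(\infty),
\]
for which $\{\tilde V<u\}=(0,\ell(u))$ and $\ell(\tilde V(x))=\max\{x,\ell(0)\}$.

The squared norm in question is now the norm, on centred functions, of the reversible kernel $\mathcal S$ that samples $Y$ given $X$ and then $X$ given $Y$. This kernel maps $x$ to $W\ell(\tilde V(x)+\xi)$, where $W$ is independent and uniform on $(0,1)$. For $x<y$, concavity gives
\[
0\leq\ell(\tilde V(y)+\xi)-\ell(\tilde V(x)+\xi)\leq\ell(\tilde V(y))-\ell(\tilde V(x))\leq y-x.
\]
Since $EW=1/2$, the kernel $\mathcal S$ at least halves Lipschitz constants. The stationary law has finite variance, because $\ell$ grows at most linearly. So $\|\mathcal S^nf\|=O(2^{-n})$ for every centred Lipschitz function $f$. The spectral measure of such an $f$ is then supported in $[-1/2,1/2]$. These functions are dense among centred functions, so the norm is at most $1/2$.\qed

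\section{Proof of Lemma \ref{lem:cells}}

Let $F$ be the distribution function of $p$, and put $h=f\circ F^{-1}$ and $\delta=\lambda_0/M$. The derivative of $p\circ F^{-1}$ is $(\log p)'\circ F^{-1}$, so this function is concave on $(0,1)$. It is non-negative with supremum $M$, and hence at least $M\min\{u,1-u\}$. The map $F$ therefore sends the Poisson points in the support of $p$ to a Poisson process on $(0,1)$ with intensity at most $\delta/\min\{u,1-u\}$. We must bound $E\sum_J(\int_Jh)^2/|J|$ over the cells of this process, where $\int h=0$ and $\int h^2=1$.

The right endpoint of a cell $J$ contained in $(0,1/2)$ is a Poisson point $u$. Considering separately the cases $|J|\geq u/2$ and $|J|<u/2$, we have
\[
\frac{(\int_Jh)^2}{|J|}\leq\frac2u\left(\int_0^u|h|\right)^2+\int_{u/2}^uh^2.
\]
Integrate the right side against $\delta\,du/u$ over $(0,1/2)$. By Hardy's inequality and Fubini's theorem, the expected sum over these cells is at most $\delta(8+\log2)\int_0^{1/2}h^2$. Cells contained in $(1/2,1)$ are treated symmetrically. So if $J_0$ is the cell containing $1/2$ and $\Sigma$ is the sum over all other cells, then $E\Sigma\leq9\delta$.

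Since $\int h=0$, the Cauchy--Schwarz inequality gives $(\int_{J_0}h)^2\leq(1-|J_0|)\Sigma$. If there is no Poisson point in $(1/4,3/4)$, then $|J_0|\geq1/2$, and the term for $J_0$ is at most $\Sigma$. The opposite event has probability at most $2\delta\log2$, and the term for $J_0$ never exceeds one. The total expectation is at most $18\delta+2\delta\log2\leq20\delta$.\qed

\end{document}
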